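\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\CGS}{\texttt{vCGS}}
\newcommand{\naww}[1]{{\langle\!\langle #1 \rangle\!\rangle}}
\newcommand{\reg}[1]{\mathit{#1}}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\U}{\mathbin{U}}
\newcommand{\R}{\mathbin{R}}
\newcommand{\qm}{\mathord{?}}
\newcommand{\true}{\mathrm{tt}}
\newcommand{\false}{\mathrm{ff}}
\newcommand{\head}[1]{\medskip\underline{#1}.}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Model Checking $ATL$ and $ATL^*$ on a Single \CGS\\
under the History-Based Subjective Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We show that model checking $ATL^*$ (resp.~$ATL$) on arbitrary iCGS
reduces in polynomial time to model checking the same logic on
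\emph{one fixed \CGS\ with three agents}, and that two agents are not
enough. The construction also gives the exact degrees of both problems.
For $ATL$ it is the degree of true first-order arithmetic, and for
$ATL^*$ it is that of the $\omega$-th iterate of the $\Sigma^1_2$-jump.

This strengthens the theorem of Belardinelli, Dima, Boureanu and
Malvone~\cite{source}, whose reduction builds a new \CGS, with an extra
agent, for every input, and yields undecidability. Their note does not
spell out a semantics. All our results are for the one given in their
full treatment of \CGS~\cite{sharing} (see~\cite{HM} for $ATL^*$):
agents have synchronous perfect recall, ability is subjective, and
nested formulas are evaluated at histories.

\head{Setting}
An iCGS $M=\langle Ag,\{Act_a\}_{a\in Ag},S,S_0,P,\tau,
\{\sim_a\}_{a\in Ag},\pi\rangle$ is finite. Its transition function
$\tau$ is deterministic, and the set $P(s,a)\neq\emptyset$ of enabled
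actions depends only on the $\sim_a$-class of $s$. \emph{Histories} and
\emph{runs} are the finite and infinite paths that start in $S_0$. Two
histories are $\sim_a$-related if they have equal length and are related
state by state. A strategy of $a$ selects an enabled action at each
history, the same one at related histories. Put
\[
I_A(h)=\{h\}\cup\{h'\mid h'\sim_a h\text{ for some }a\in A\}.
\]
The formula $\naww{A}\psi$ holds at $h=s_0\dots s_n$ if the members of
$A$ have strategies such that $\psi$ holds at time $n$ on every
\emph{outcome}. An outcome is a run that begins with a member of
$I_A(h)$ and follows the strategies from time $n$ on. Path formulas are
built from state formulas by Boolean connectives and $X$, $U$, $R$
(release), and a state subformula is evaluated at the whole history so
far. In $ATL$, $\psi$ must be $X\varphi$, $\varphi\U\varphi'$ or
$\varphi\R\varphi'$ for state formulas $\varphi,\varphi'$. We write
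$M\models\varphi$ if $\varphi$ holds at all one-state histories.

In a \CGS\ every atom has one owner, who always sees it. A state gives
values to the atoms and to the visibility atoms $vis(v,b)$. Two states
are $\sim_a$-related if the same atoms are visible to $a$ in both, with
the same values. In particular, the owner of $v$ does not observe
$vis(v,b)$. The actions of $a$ are guarded commands that assign constants
to her atoms and to their visibility for others; whatever is not assigned
keeps its value. A guard may test atoms, as well as their visibility to
$a$. The command is enabled if the guard is true and its atoms are
visible to $a$. Only reachable states are considered. A \CGS\ has
\emph{fixed visibility} if its initial states agree on all visibility
atoms and no update changes them.

\head{Jumps}
We use standard facts of recursion theory~\cite{Rogers}, for sets of
binary words. Let $\emptyset^{(d)}$ be the $d$-th Turing jump of
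$\emptyset$. The set
$\emptyset^{(\omega)}=\{1^d0x\mid x\in\emptyset^{(d)}\}$ is many-one
equivalent to the first-order theory of $(\mathbb N,+,\times)$. By
Post's theorem, a set that is computably enumerable in $\emptyset^{(d)}$
has a $\Sigma^0_{d+1}$ definition, which can be computed from $d$ and an
index of the set.

Let $\mathcal G$ be the set of binary sequences with infinitely many
$1$s, a computable copy of $\mathbb N^{\mathbb N}$. With $\Phi_e$ the
$e$-th oracle machine, the \emph{$\Sigma^1_2$-jump} of a set $Y$ is
\[
J(Y)=\{1^e0x\mid \exists f\in\{0,1\}^\omega\ \forall g\in\mathcal G:\
\Phi_e^{Y,f,g}(x)\text{ halts}\}.
\]
By Kleene's normal form theorem, every set that is $\Sigma^1_2$ in $Y$
has the form $\{x\mid 1^e0x\in J(Y)\}$, where $e$ is computable from the
defining formula and independent of $Y$. We put $J_0=\emptyset$,
$J_{d+1}=J(J_d)$ and $J_\omega=\{1^d0x\mid x\in J_d\}$. The Turing
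degrees of the sets $J_d$ strictly increase, as $J(Y)$ computes the
Turing jump of $Y$.

\head{A colouring problem}
Let $\Sigma_0=\{0,1,\#,\qm\}$, $\Sigma=\Sigma_0\cup\{\$\}$ and
$\Gamma=\Sigma\times\{0,1\}$. Words over $\Gamma$ are written as pairs
$(u,z)$. A word over $\Sigma$ \emph{presents} $y$ if it ends with
$\qm$ and $y$ is the longest binary suffix of what precedes this last
letter.

Consider machines that take a binary input and read two infinite tapes
$\alpha\in\Sigma_0^\omega$ and $g\in\{0,1\}^\omega$, starting at their
first cells. Fix a universal machine $T$ of this kind:
$T(1^e0x,\alpha,g)$ halts iff machine number $e$ halts on
$(x,\alpha,g)$. Let $L\subseteq\Gamma^+$ consist of the words $(u\$v,z)$
such that $v\in\Sigma_0^*$, $u$ presents some $y$, and $T$ halts in fewer
than $|v|$ steps on input $y$ when its tapes begin with $v$ and with the
last $|v|$ bits of $z$. This language is decidable in deterministic
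linear space. We turn it into a colouring problem by the usual tableau
method.

\begin{lemma}\label{lem:col}
There are finite sets $\Lambda$ and $C$, a deterministic finite automaton
$\mathcal A$ over $\Gamma\times\Lambda\times\Lambda$, and a relation
$\Rel(q)\subseteq C\times C$ for each of its states $q$, with the
following properties. Write $\Rel(w,\xi,\eta)$ for the relation at the
state reached on $(w,\xi,\eta)$. For all $n\geq0$ and $w\in\Gamma^n$:
\begin{enumerate}
\item[(a)] $\Rel(w,\xi,\xi)\subseteq\{(c,c)\mid c\in C\}$ for all
$\xi\in\Lambda^n$;
\item[(b)] $w\in L$ iff there is $\chi:\Lambda^n\to C$ with
$(\chi(\xi),\chi(\eta))\in\Rel(w,\xi,\eta)$ for all $\xi,\eta\in\Lambda^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a deterministic one-tape machine that decides $L$ inside the $n$
input cells, the first and last of which are marked. Write its
configurations as words in $B^n$, for an alphabet $B$ of size $k$, and
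let halting configurations repeat. Symbol $j$ of the next configuration
is a function $\reg{next}$ of symbols $j-1,j,j+1$ of the current one,
with a border symbol of $B$ in positions $0$ and $n+1$. The machine halts
at some time $t<k^n$.

Put $\Lambda=\{0,\dots,k-1\}\times\{0,1\}$ and $C=B^3$. A word in
$\Lambda^n$ is the \emph{address} $(t,j)$ if its first components spell
$t$ in base $k$ and its second components contain exactly one $1$, in
position $j$. For $n=0$ let the relation be empty. For $n\geq1$, put
$((l,m,r),(l',m',r'))$ in $\Rel(w,\xi,\eta)$ iff all of the following
hold.
\begin{itemize}
\item If $\xi=\eta$, the two triples are equal.
\item If $\xi=\eta=(t,j)$, then $m$ does not carry the rejecting state.
Moreover, $l$ is the border if $j=1$, $r$ is the border if $j=n$, and $m$
is symbol $j$ of the initial configuration on $w$ if $t=0$.
\item If $\xi=(t,j)$ and $\eta=(t,j+1)$, then $r=m'$ and $l'=m$.
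\item If $\xi=(t,j)$ and $\eta=(t+1,j)$, then $m'=\reg{next}(l,m,r)$.
\end{itemize}
A finite automaton reading $(w,\xi,\eta)$ can determine which cases apply
and remember letter $j$ of $w$. The first condition gives (a). By
induction on $t$, the conditions force the colour of $(t,j)$ to be the
triple around cell $j$ at time $t$. These triples, with arbitrary colours
on non-addresses, satisfy all conditions exactly when the machine does
not reject. This gives (b).
\end{proof}

We add a blank $\square\notin\Lambda$, and a new sink state $\reg{idle}$
that $\mathcal A$ enters when it reads $\square$ in its second or third
component. Let $Q$, $q_0$ and $\delta$ be the state set, initial state
and transition function of the resulting automaton. We now define the
\CGS\ $\Delta$.

\head{Agents and registers}
The agents are $1$, $2$ and $3$. Their atoms are grouped into
finite-valued registers, each coded by a block of atoms. Here $i$ ranges
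over $\{0,1\}$.
\begin{center}
\begin{tabular}{clll}
\toprule
owner & register & values & also visible to\\
\midrule
1 & $\reg{let}$ & $\Sigma\cup\{\reg{start}\}$ & 2 and 3\\
1 & $\reg{col}$;\ $\reg{side}$ & $C$;\ $\{0,1\}$ & nobody\\
2 & $\reg{bit}$ & $\{0,1\}$ & 3\\
3 & $\reg{tr}_i$ & $\Lambda\cup\{\square\}$ & 1, for exactly one $i$\\
3 & $\reg{col}_i$;\ $\reg{aut}$;\ $\reg{clean}$
  & $C$;\ $Q$;\ $\{\true,\false\}$ & nobody\\
\bottomrule
\end{tabular}
\end{center}

\head{Commands of \texttt{init}-type}
These set the visibilities as in the table, and produce two initial
states.
\begin{enumerate}
\item Agents $1$ and $2$ have one command each. They set
$\reg{let}:=\reg{start}$ and give fixed values to their other registers.
\item Agent $3$ has one command for each $i\in\{0,1\}$. It makes
$\reg{tr}_i$ visible and $\reg{tr}_{1-i}$ invisible to agent $1$. Both
commands set $\reg{tr}_0,\reg{tr}_1:=\square$, $\reg{aut}:=q_0$,
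$\reg{clean}:=\true$, and the same fixed colours. We call $i$ the
\emph{side} of the histories that start in this way.
\end{enumerate}

\head{Commands of \texttt{update}-type}
None of these changes a visibility atom.
\begin{enumerate}
\setcounter{enumi}{2}
\item For $i\in\{0,1\}$, $\sigma\in\Sigma$ and $c\in C$, agent $1$ has
\[
vis(\reg{tr}_i,1)\ \rightsquigarrow\
\reg{let}:=\sigma,\ \reg{col}:=c,\ \reg{side}:=i .
\]
\item For $b\in\{0,1\}$, agent $2$ has
$\true\rightsquigarrow\reg{bit}:=b$.
\item For all register values $\sigma,b,t_0,t_1,q,\nu$, all
$t_0',t_1'\in\Lambda\cup\{\square\}$ and all $c_0,c_1\in C$, agent $3$
has
\begin{multline*}
(\reg{let},\reg{bit},\reg{tr}_0,\reg{tr}_1,\reg{aut},\reg{clean})
=(\sigma,b,t_0,t_1,q,\nu)\ \rightsquigarrow\\
\reg{tr}_0:=t_0',\ \reg{tr}_1:=t_1',\ \reg{col}_0:=c_0,\
\reg{col}_1:=c_1,\ \reg{aut}:=q',\ \reg{clean}:=\nu' .
\end{multline*}
Here $q'=q$ if $\sigma=\reg{start}$, and
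$q'=\delta(q,((\sigma,b),t_0,t_1))$ otherwise. The value $\nu'$ is true
iff $\nu$ is true and $t_0'=t_1'=\square$.
\end{enumerate}

The proofs use only the following properties of $\Delta$.
\begin{enumerate}
\item[(P1)] A history with $n$ steps is given by its side $i$, the
\emph{word} $w=(u,z)\in\Gamma^n$ written in $(\reg{let},\reg{bit})$, the
\emph{tracks} $\xi_0,\xi_1$ written in $\reg{tr}_0,\reg{tr}_1$, and the
colours written by agents $1$ and $3$. All combinations occur. The
history is \emph{clean}, meaning that $\reg{clean}$ holds in its last
state, iff $\xi_0=\xi_1=\square^n$.
\item[(P2)] Agent $1$ observes exactly $i,u,\xi_i$ and her colours. Agent
$2$ observes exactly $w$. Agent $3$ observes exactly $w,\xi_0,\xi_1$ and
her colours.
\item[(P3)] After one more step, $\reg{side}=i$ and $\reg{aut}$ holds the
state that $\mathcal A$ reaches on $(w,\xi_0,\xi_1)$.
\end{enumerate}

There is also a variant $\Delta'$ with four agents and fixed visibility.
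Agent $4$ takes over $\reg{tr}_0$, $\reg{tr}_1$ and $\reg{clean}$, and
shows them to agent $3$ only. She also takes over $\reg{side}$, which is
chosen initially and never changed, and she has a new register in which
she always writes the same letter as in $\reg{tr}_{\reg{side}}$. These
last two registers are shown to agent $1$ only, whose guards become
$\true$. Then (P1)--(P3) still hold, so all that we prove about $\Delta$
below also holds for $\Delta'$.

\head{Two basic formulas}
Let $\reg{ok}$ be the Boolean formula expressing
\[
\reg{aut}=\reg{idle}\quad\text{or}\quad
\bigl((\reg{col}_0,\reg{col}_1)\in\Rel(\reg{aut})\ \text{ and }\
\reg{col}=\reg{col}_{\reg{side}}\bigr),
\]
and put $\theta=\naww{1,2,3}X\,\reg{ok}$. Checking a tableau by
questioning two isolated players is an idea of Peterson and
Reif~\cite{PR}. Asking one player about a constraint and the other about
one of its variables comes from two-prover proof systems~\cite{FRS}.
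Computations are spread over indistinguishable histories
in~\cite{MS,DT} as well. In $\theta$, the role of agent $2$ is to supply
all questions at once, as the pasts that she considers possible.

\begin{lemma}\label{lem:test}
At a clean history $h$ with word $w$, the formula $\theta$ holds iff
$w\in L$.
\end{lemma}
\begin{proof}
Let $n=|w|$. Suppose that $w\in L$, so $n\geq1$. Take $\chi$ from
Lemma~\ref{lem:col} and extend it arbitrarily to tracks that contain
$\square$. At histories with $n$ steps, let agent $1$ write the colour
$\chi(\xi_i)$ and agent $3$ the pair $(\chi(\xi_0),\chi(\xi_1))$. By
(P2), these choices depend only on what the agents observe. Let
$h'\in I_{\{1,2,3\}}(h)$. If a track of $h'$ contains $\square$, then
$\reg{aut}=\reg{idle}$ after the next step. This covers the cases
$h'\sim_1h$ and $h'\sim_3h$. Otherwise $h'\sim_2h$, so $h'$ has word $w$,
and $\reg{ok}$ follows from (P3) and the choice of $\chi$.

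Conversely, fix strategies that witness $\theta$ at $h$. For
$i\in\{0,1\}$ and $\xi_0,\xi_1\in\Lambda^n$, consider the history with
this side and these tracks, and with the word and colours of $h$. It is
$\sim_2$-related to $h$. At this history, the colour chosen by agent $1$
depends only on $(i,\xi_i)$; call it $\chi_i(\xi_i)$. The pair chosen by
agent $3$ depends only on $(\xi_0,\xi_1)$. Since $\reg{ok}$ results for
both sides, that pair equals $(\chi_0(\xi_0),\chi_1(\xi_1))$ and belongs
to $\Rel(w,\xi_0,\xi_1)$. Lemma~\ref{lem:col}(a) gives $\chi_0=\chi_1$,
and Lemma~\ref{lem:col}(b) gives $w\in L$.
\end{proof}

Call a state formula \emph{word-determined} if its truth at clean
histories depends only on their word. Examples are $\theta$, the formula
$\reg{bit}=1$, and the formulas $\reg{let}=\sigma$, which we write
$[\sigma]$. A path formula $\psi$ built from word-determined formulas can
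be evaluated on an infinite word over $\Gamma$, time $m$ corresponding to
the prefix of length $m$. For such $\psi$, put
\[
\W\psi=\naww{1}(G\,\reg{clean}\to\psi).
\]

\begin{lemma}\label{lem:write}
At a clean history $h$ with word $(u,z)$, the formula $\W\psi$ holds iff
there is $\beta\in\Sigma^\omega$ such that, for all
$\zeta\in\{0,1\}^\omega$, $\psi$ holds on $(u\beta,\zeta)$ at time $|u|$.
Thus $\W\psi$ is word-determined, and depends on $u$ only. Moreover, for
word-determined $\varphi,\varphi'$, at clean histories
\[
\W X\varphi\equiv\naww{1}X(\neg\reg{clean}\vee\varphi),\qquad
\W(\varphi\U\varphi')\equiv
\naww{1}\bigl(\varphi\U(\neg\reg{clean}\vee\varphi')\bigr).
\]
\end{lemma}
\begin{proof}
Given $\beta$, let agent $1$ write $\beta$ whatever she observes. Every
outcome then has a word $(u\beta,\zeta)$. As $\reg{clean}$ never turns
from false to true, an outcome that satisfies $G\,\reg{clean}$ is clean
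throughout, and so satisfies $\psi$.

Conversely, fix a winning strategy. Changing the bits of $h$ gives
another member of $I_{\{1\}}(h)$. Continue all these histories according
to the strategy, with blank tracks and arbitrary bits. By (P2) and
induction on time, agent $1$ observes the same on all these outcomes, so
she writes a single sequence $\beta$. They are clean throughout, and
every $\zeta$ occurs among them.

In the two equivalences, the right side implies the left by restriction
to clean outcomes. If $\W(\varphi\U\varphi')$ holds, let agent $1$ write
a sequence $\beta$ as above. Given an outcome, let $j\geq|u|$ be a time
that fulfils $\varphi\U\varphi'$ on its word. If the outcome is clean at
time $j$, then $j$ fulfils the right side. Otherwise, the first time from
$|u|$ on at which it is not clean does so. The case of $X$ is the same,
with $j=|u|+1$.
\end{proof}

From now on, $\W X\varphi$ and $\W(\varphi\U\varphi')$ stand for these
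$ATL$ forms whenever $\varphi,\varphi'$ are state formulas. For
$v\in\Sigma^*$, define $\langle v\rangle\varphi$ by
$\langle\varepsilon\rangle\varphi=\varphi$ and
$\langle\sigma v\rangle\varphi=\W X([\sigma]\wedge\langle v\rangle\varphi)$.
If $\varphi$ depends only on $u$, then $\langle v\rangle\varphi$ holds at
$u$ iff $\varphi$ holds at $uv$. Both initial histories are clean and
have the empty word. Hence $\Delta\models\langle v\rangle\varphi$ iff
$\varphi$ holds at $v$.

\head{Formulas for $ATL$}
Number quantifiers can now be expressed by appending numbers to $u$.

\begin{lemma}\label{lem:arith}
Let $\Theta$ be a decidable set of tuples $(x,n_1,\dots,n_k)$, where $x$
is a binary word, the $n_j$ are numbers, and $k$ may vary. From $x$ and
$k$ one can compute, in time polynomial in $|x|+k$, an $ATL$ formula that
is true in $\Delta$ iff
$\exists n_1\forall n_2\exists n_3\cdots\ (x,n_1,\dots,n_k)\in\Theta$.
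\end{lemma}
\begin{proof}
Put
\[
\mathsf{some}\,\varphi=\W X\,\W\bigl([1]\U([0]\wedge\varphi)\bigr),\qquad
\mathsf{all}\,\varphi=\neg\,\mathsf{some}\,\neg\varphi,\qquad
\mathsf{halt}=\langle\qm\$\#\rangle\,\W\bigl([\#]\U([\#]\wedge\theta)\bigr).
\]
By Lemma~\ref{lem:write}, if $\varphi$ depends only on $u$, then
$\mathsf{some}\,\varphi$ holds at $u$ iff $\varphi$ holds at $u1^n0$ for
some $n\geq0$.

Let machine $e$ ignore its infinite tapes, and let $y=1^e0x'$. Then
$\mathsf{halt}$ holds at $y$ iff $e$ halts on $x'$. Indeed, if $e$ halts,
then for every $\zeta$ all long enough prefixes of
$(y\qm\$\#^\omega,\zeta)$ lie in $L$. If it does not halt, no word
$(y\qm\$\#^m,z)$ lies in $L$. In both cases we conclude by
Lemmas~\ref{lem:test} and~\ref{lem:write}.

Choose such a machine $e$ that halts on
$1^{|x|}0x\,1^{n_1}0\cdots1^{n_k}0$ iff $(x,n_1,\dots,n_k)\in\Theta$. The
required formula is
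$\langle1^e01^{|x|}0x\rangle\,\mathsf{some}\,\mathsf{all}\,\mathsf{some}
\cdots\mathsf{halt}$, with $k$ alternating quantifiers.
\end{proof}

\head{Formulas for $ATL^*$}
The jump $J$ uses both positive and negative information about its
oracle, so translating it directly would double the formula at each
level. We therefore iterate an operator that uses negative information
only. The \emph{claims} of $\alpha\in\Sigma_0^\omega$ are the words
presented by its prefixes. Put $K_0=\emptyset$ and
\[
K_{k+1}=\{y\mid\exists\alpha\in\Sigma_0^\omega:\ \text{no claim of
$\alpha$ is in $K_k$, and $T(y,\alpha,g)$ halts for all $g\in\mathcal G$}\}.
\]
Correspondingly, put $\kappa_0=\false$ and
\[
\kappa_{k+1}=\W X\Bigl([\$]\wedge XG\neg[\$]\wedge
G\bigl([\qm]\to\neg\kappa_k\bigr)\wedge
\bigl(GF(\reg{bit}=1)\to F\theta\bigr)\Bigr).
\]
The formula $\kappa_k$ has size $O(k)$. By Lemma~\ref{lem:write}, its
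truth at a clean history with word $(u,z)$ depends on $u$ only.

\begin{lemma}\label{lem:kappa}
If $u$ presents $y$, then $\kappa_k$ holds at $u$ iff $y\in K_k$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. For $\kappa_{k+1}$, apply
Lemma~\ref{lem:write}. The first two conjuncts say that $\beta=\$\alpha$
with $\alpha\in\Sigma_0^\omega$. For a prefix $v$ of $\alpha$ that ends
with $\qm$, the words $v$ and $u\$v$ present the same word. So, by
induction, the third conjunct says that no claim of $\alpha$ is in $K_k$.
Let $g$ be the part of $\zeta$ written alongside $\alpha$; it ranges over
all binary sequences. Then $GF(\reg{bit}=1)$ says that $g\in\mathcal G$.
By Lemma~\ref{lem:test} and the definition of $L$, $F\theta$ says that
$T(y,\alpha,g)$ halts.
\end{proof}

\begin{lemma}\label{lem:jump}
\begin{enumerate}
\item[(a)] From an index of a total computable function $r$ one can
compute a number $e$ such that, for all $k$ and $x$, we have
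$1^e0x\in K_{k+1}$ iff $r(x)\notin K_k$.
\item[(b)] $J_d\leq_m K_{2d+1}$, uniformly in $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let machine $e$ halt on $(x,\alpha,g)$ iff $r(x)$ is a claim of
$\alpha$. Any witness for $1^e0x\in K_{k+1}$ claims $r(x)$, so
$r(x)\notin K_k$. Conversely, if $r(x)\notin K_k$, then
$r(x)\qm\#^\omega$ is a witness.

(b) We first prove the following implication, effectively in the
reductions:
\begin{equation}\label{eq:step}
Y\leq_mK_k\ \text{ and }\ \overline Y\leq_mK_k
\quad\Longrightarrow\quad J(Y)\leq_mK_{k+1}.
\end{equation}
Let $r_0$ reduce $Y$ and $r_1$ reduce $\overline Y$ to $K_k$. Identifying
$Y$ with its characteristic function, we have $r_i(y)\notin K_k$ iff
$Y(y)=i$. For $\alpha\in\Sigma_0^\omega$, let $f_\alpha(m)=1$ if $\alpha$
has an $(m+1)$-th letter $\#$ and this letter directly follows a $1$, and
let $f_\alpha(m)=0$ otherwise.

On $(1^j0x,\alpha,g)$, let machine $e$ simulate $\Phi_j^{Y,f,g}(x)$ as
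follows; on malformed inputs it diverges. It reads $g$ from its tape. It
answers a query $f(m)$ by searching for the $(m+1)$-th $\#$ and returning
$f_\alpha(m)$. It answers a query $Y(y)$ by searching $\alpha$ for the
first claim of the form $r_i(y)$ and returning $i$. An unsuccessful
search runs forever.

If $\alpha$ witnesses $1^e01^j0x\in K_{k+1}$, then every answer given
about $Y$ is correct. Hence $f_\alpha$ witnesses $1^j0x\in J(Y)$.
Conversely, let $f$ witness $1^j0x\in J(Y)$, and let $y_0,y_1,\dots$ list
all binary words. The sequence
\[
\alpha=f(0)\,\#\,r_{Y(y_0)}(y_0)\,\qm\ f(1)\,\#\,r_{Y(y_1)}(y_1)\,\qm\ \cdots
\]
has no claim in $K_k$, and with it every query is answered correctly. So
it witnesses $1^e01^j0x\in K_{k+1}$. This proves~\eqref{eq:step}.

We now show by induction that both $J_d$ and $\overline{J_d}$ reduce to
$K_{2d+1}$. For $d=0$, note that $K_1$ and its complement are nonempty.
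Suppose that both sets reduce to $K_k$. By (a), both also reduce to
$K_{k+1}$. Applying~\eqref{eq:step} at $k$ and at $k+1$ gives
$J_{d+1}\leq_mK_{k+1}$ and $J_{d+1}\leq_mK_{k+2}$. The first of these and
(a) give $\overline{J_{d+1}}\leq_mK_{k+2}$. All steps are effective.
\end{proof}

\head{Upper bounds}
Let $\Sat_d$ be the set of triples $(M,h,\varphi)$ such that $M$ is an
iCGS or a \CGS, $\varphi$ is an $ATL$ formula whose coalition operators
are nested to depth at most $d$, and $\varphi$ holds at the history $h$.
Define $\Sat^*_d$ in the same way for $ATL^*$.

\begin{lemma}\label{lem:upper}
$\Sat_d\leq_T\emptyset^{(d)}$ and $\Sat_d^*\leq_TJ_d$, uniformly in $d$.
\end{lemma}
\begin{proof}
A \CGS\ can be unfolded effectively into an iCGS, and depth $0$ is
decidable. Consider $\naww{A}\psi$ at $h$, with an oracle for the maximal
state subformulas of $\psi$. The set $I_A(h)$ is finite and computable.
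So is, for each $m$, the set of joint strategies truncated at time $m$.

If $\psi=X\varphi$, the question is decidable in the oracle. If
$\psi=\varphi\U\varphi'$, apply K\"onig's lemma to the outcomes of a
winning strategy. The formula holds iff, for some $m$, some truncated
strategy fulfils $\psi$ by time $m$ on all outcomes. This is $\Sigma^0_1$
in the oracle. If $\psi=\varphi\R\varphi'$, apply K\"onig's lemma to the
tree of truncated strategies. The formula holds iff, for every $m$, some
truncated strategy avoids a violation up to time $m$. This is $\Pi^0_1$
in the oracle.

For general $\psi$, the formula says that there is a joint strategy with
the following property. For every run and every labelling of its times by
subformulas of $\psi$, if the run is an outcome and the labelling obeys
the semantic clauses, then $\psi$ labels the current time. The last
implication is arithmetical in the oracle, so the whole statement is
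$\Sigma^1_2$ in the oracle.

These definitions do not depend on $d$, and a Boolean combination needs
finitely many queries. The lemma follows by induction on $d$.
\end{proof}

Combining the formulas above with these bounds gives the main result.

\begin{theorem}\label{th:main}
Under the history-based subjective semantics, model checking $ATL^*$
(resp.~$ATL$) on iCGS, and also on \CGS, is PTIME many-one reducible to
model checking the same logic on the single three-agent \CGS\ $\Delta$.
The same holds for the single four-agent \CGS\ $\Delta'$, which has fixed
visibility.
\end{theorem}
\begin{proof}
We reduce to $\Delta$ every set $Y$ for which one algorithm decides
``$x\in Y$'' with oracle $J_{|x|}$ (resp.~$\emptyset^{(|x|)}$). By
Lemma~\ref{lem:upper}, the model checking problems have this form,
because the nesting depth is at most the length of the input.

For $ATL$, Post's theorem gives a decidable $\Theta$ such that $x\in Y$
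iff $\exists n_1\forall n_2\cdots\ (x,n_1,\dots,n_{|x|+1})\in\Theta$. We
apply Lemma~\ref{lem:arith} with $k=|x|+1$.

For $ATL^*$, acceptance by the algorithm is $\Sigma^0_1$ in the oracle.
So there is a fixed $j$ such that $x\in Y$ iff $1^j0x\in J_{|x|+1}$. By
Lemma~\ref{lem:jump}(b), there is a total computable $r$ such that
$x\in Y$ iff $r(x)\in K_{2|x|+3}$. Let $e$ be the number that
Lemma~\ref{lem:jump}(a) provides for $r$. By Lemma~\ref{lem:kappa},
\[
x\in Y\iff 1^e0x\notin K_{2|x|+4}\iff
\Delta\models\langle1^e0x\qm\rangle\neg\kappa_{2|x|+4}.
\]
Since $e$ is a constant, this formula has size $O(|x|)$ and can be
written down in polynomial time, without computing $r(x)$.
\end{proof}

Earlier lower bounds use a single coalition operator. Dima and
\c{T}iplea~\cite{DT} reduce non-halting to $\naww{1,2}G\,p$ on
three-agent iCGS, and Janin~\cite{Janin} proves $\Sigma^1_1$-hardness for
distributed games with $\omega$-regular objectives. By
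Lemma~\ref{lem:upper}, one operator cannot go beyond $\emptyset^{(1)}$ in
$ATL$, or beyond $J_1$ in $ATL^*$. For the full logics we obtain:

\begin{corollary}\label{cor:degree}
Under the same semantics, on iCGS, on \CGS, on $\Delta$ alone and on
$\Delta'$ alone, model checking is many-one equivalent to true
first-order arithmetic for $ATL$, and to $J_\omega$ for $ATL^*$. Neither
problem is Turing reducible to its restriction to a bounded nesting
depth.
\end{corollary}
\begin{proof}
The sets $\emptyset^{(\omega)}$ and $J_\omega$ have the form treated in
the proof of Theorem~\ref{th:main}, which gives hardness. Conversely, by
Lemma~\ref{lem:upper}, an instance of length $n$ is decided with oracle
$\emptyset^{(n)}$ (resp.~$J_n$). It thus translates into one membership
question for $\emptyset^{(n+1)}$ (resp.~$J_{n+1}$). The last statement
follows from Lemma~\ref{lem:upper}, since both sequences of jumps
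strictly increase.
\end{proof}

\head{Fewer agents}
It remains to show that the numbers of agents in Theorem~\ref{th:main}
are optimal. We use homomorphisms between epistemic models, an idea that
Berwanger, Kaiser and Puchala~\cite{BKP} applied to coordination games.
Fix a formula $\naww{A}\psi$. Let $\ell(h)$ be the state reached on $h$
by a deterministic finite automaton. We say that $\ell$ is
\emph{adequate} if $\ell(h)$ determines the last state of $h$ and the
truth at $h$ of all maximal state subformulas of $\psi$.

\begin{lemma}\label{lem:hom}
Let $\ell$ be adequate, and let $m:I_A(h)\to I_A(\tilde h)$ preserve
$\ell$. Suppose that $h'\sim_ah''$ implies $m(h')\sim_am(h'')$ for all
$a\in A$. If $\naww{A}\psi$ holds at $\tilde h$, then it holds at $h$.
\end{lemma}
\begin{proof}
Let $(f_a)_{a\in A}$ win at $\tilde h$. For $h'\in I_A(h)$ and a finite
continuation $\rho$ of $h'$, put $f'_a(h'\rho)=f_a(m(h')\rho)$. This is an
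enabled action, since $h'$ and $m(h')$ end in the same state. It is the
same on $\sim_a$-related histories, so $f'_a$ extends to a strategy. If
$h'\rho$ is an outcome of $(f'_a)$, then $m(h')\rho$ is an outcome of
$(f_a)$. The two runs have the same values of $\ell$ from the ends of
$h'$ and $m(h')$ on, so they agree on $\psi$.
\end{proof}

\begin{theorem}\label{th:few}
Under the history-based subjective semantics:
\begin{enumerate}
\item[(a)] Model checking $ATL^*$ is decidable on iCGS, and hence on
\CGS, with at most two agents in total.
\item[(b)] Model checking $ATL$ (resp.~$ATL^*$) is Turing reducible to
$\emptyset^{(1)}$ (resp.~$J_1$) under either of the following
restrictions: every coalition in the formula has at most two members; or
the model is a three-agent \CGS\ with fixed visibility.
\end{enumerate}
\end{theorem}
\begin{proof}
By induction on the formula, we compute a finite automaton for the set of
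histories at which it holds. Atoms and Boolean connectives are immediate.
For $\naww{A}\psi$, the induction hypothesis provides an adequate $\ell$.
We will partition the histories, effectively, into finitely many regular
\emph{types}, such that Lemma~\ref{lem:hom} applies to any two histories
of the same type. It then suffices to evaluate $\naww{A}\psi$ at one
history of each nonempty type. The inner formulas are now decidable, so
by the proof of Lemma~\ref{lem:upper} each evaluation takes one query to
$\emptyset^{(1)}$ (resp.~$J_1$).

\emph{Coalitions of at most two members.} For $A=\emptyset$, the type is
$\ell(h)$. Let $A=\{a,b\}$, possibly with $a=b$, and call the classes of
${\sim_a}\cap{\sim_b}$ \emph{cells}. Let $D(h)$ be the set of values of
$\ell$ on the cell of $h$, and let $N_c(h)=\{D(h')\mid h'\sim_ch\}$ for
$c\in A$. The type of $h$ is $(D(h),N_a(h),N_b(h))$. Types are
effectively regular, because closing a regular set of histories under a
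state-by-state equivalence preserves regularity.

Let $h$ and $\tilde h$ have the same type. Send the cell of $h$ to the
cell of $\tilde h$. Every other cell of $I_A(h)$ lies in the
$\sim_c$-class of $h$ for exactly one $c\in A$; send it to a cell with
the same $D$ in the $\sim_c$-class of $\tilde h$. On each cell, define
$m$ by choosing histories with the same value of $\ell$ in the target
cell. Now let $h'\sim_ah''$ in $I_A(h)$. If both are $\sim_a$-related to
$h$, their images are $\sim_a$-related to $\tilde h$. Otherwise both are
$\sim_b$-related to $h$, so they share a cell, and so do their images.
The argument for $b$ is symmetric.

\emph{Two agents in total.} Here the evaluation at a history $h$ needs no
oracle. In the product of $M$ with the automaton for $\ell$, the formula
$\psi$ is an LTL objective. For $A=\emptyset$, we use LTL model checking.
For $|A|=1$, we have a finite game of one partially informed player
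against an unrestricted opponent. The existence of a surely winning
strategy in such a game is decidable for parity objectives, observable or
not, and hence for LTL~\cite{CD} (see~\cite{DEG} for a related use in
$ATL$).

In the remaining case $A=Ag$, and a joint strategy has exactly one
outcome from each member of the finite set $I_A(h)$. A B\"uchi automaton
guesses these outcomes and their joint actions in parallel, and checks
$\psi$ on each. It records, for each agent, which pairs of outcomes are
still indistinguishable to her, and requires her actions to agree on such
pairs. The guesses that meet this requirement are exactly those produced
by joint strategies. So the formula holds iff the automaton is nonempty.
This proves (a).

\emph{Three agents with fixed visibility.} The \emph{view} of $a$ is the
sequence of valuations of the atoms that she sees. We strengthen the
induction hypothesis: the truth of each formula is determined by the
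states $\lambda_1,\lambda_2,\lambda_3$ of three deterministic finite
automata, where $\lambda_a$ reads the view of $a$. Take such automata for
the inner formulas. Let $\lambda_a$ also record the first and last letter
of the view, and whether each step of the atoms of $a$ results from an
enabled command. Then $\ell=(\lambda_1,\lambda_2,\lambda_3)$ is adequate,
and it determines whether a sequence of valuations is a history.

Split such a sequence into components according to who sees them. With
$\{a,b,c\}=\{1,2,3\}$, let $p$ be seen by all, $y_c$ by $a$ and $b$ only,
and $x_a$ by $a$ only. The view of $a$ is $(p,y_b,y_c,x_a)$. Define
\begin{align*}
Z_a(p,y_b,y_c)&=\{\lambda_a(p,y_b,y_c,x_a')\mid x_a'\},\\
H_c(p,y_a,y_b)&=\{(Z_a(p,y_b,y_c'),\,Z_b(p,y_a,y_c'))\mid y_c'\},
\end{align*}
where primed components range over all sequences of the right length. The
type of $h$ is $(\lambda_a,Z_a,H_a)_{a=1,2,3}$. By the subset
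construction, the triple with index $a$ is computed by a finite automaton
from the view of $a$, as the strengthened hypothesis requires.

Let $h$ and $\tilde h$ have the same type, and mark the components of
$\tilde h$ with a tilde. Since $H_c$ agrees, there is a map $\mu_c$ such
that, for all $y_c'$,
\[
Z_a(p,y_b,y'_c)=Z_a(\tilde p,\tilde y_b,\mu_c(y'_c)),\qquad
Z_b(p,y_a,y'_c)=Z_b(\tilde p,\tilde y_a,\mu_c(y'_c)).
\]
Since $Z_a$ and $Z_b$ agree, we can take $\mu_c(y_c)=\tilde y_c$. A
history $h'\in I_{Ag}(h)$ has the component $p$, and differs from $h$ in
at most one of $y_1,y_2,y_3$. Hence its components satisfy
$Z_a(p,y_b',y_c')=Z_a(\tilde p,\mu_b(y'_b),\mu_c(y'_c))$ for every $a$.
So the view of $a$ in $h'$ can be sent to a view of the form
$(\tilde p,\mu_b(y_b'),\mu_c(y_c'),\tilde x'_a)$ with the same value of
$\lambda_a$. Make this choice a function of the view alone, and send the
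view of $a$ in $h$ to her view in $\tilde h$.

The three chosen views agree on their shared components, so they form one
sequence $m(h')$. It has the same value of $\ell$ as $h'$, and is
therefore a history. The map $m$ preserves every $\sim_a$ and sends $h$
to $\tilde h$. Thus it maps $I_A(h)$ into $I_A(\tilde h)$ for every $A$,
and Lemma~\ref{lem:hom} applies.
\end{proof}

Comparing Theorem~\ref{th:few} with Corollary~\ref{cor:degree} yields:

\begin{corollary}
In Theorem~\ref{th:main}, three agents are necessary, four are necessary
under fixed visibility, and coalitions of more than two members are
necessary. This remains so for Turing reductions whose target model may
depend on the input.
\end{corollary}

We close with the role of the semantics. If nested formulas are evaluated
at states, as in~\cite{DT}, then labelling the states bottom-up decides
$ATL$ with oracle $\emptyset^{(1)}$ and $ATL^*$ with oracle $J_1$, so
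Corollary~\ref{cor:degree} does not carry over. With positional
strategies and evaluation at states, both problems are decidable;
see~\cite{He} for their complexity on succinct systems.

\begin{thebibliography}{99}

\bibitem{sharing} F.~Belardinelli, I.~Boureanu, C.~Dima, and V.~Malvone.
Model checking strategic abilities in information-sharing systems.
arXiv:2204.08896, 2022.

\bibitem{source} F.~Belardinelli, C.~Dima, I.~Boureanu, and V.~Malvone.
Model checking $ATL^*$ on vCGS. arXiv:1903.04350, 2019.

\bibitem{HM} F.~Belardinelli, C.~Dima, V.~Malvone, and F.~L.~\c{T}iplea.
A Hennessy--Milner theorem for ATL with imperfect information.
arXiv:2006.15000, 2020.

\bibitem{BKP} D.~Berwanger, {\L}.~Kaiser, and B.~Puchala.
A perfect-information construction for coordination in games.
In \emph{FSTTCS}, 2011.

\bibitem{CD} K.~Chatterjee and L.~Doyen.
The complexity of partial-observation parity games. In \emph{LPAR}, 2010.

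\bibitem{DEG} C.~Dima, C.~Enea, and D.~Guelev.
Model-checking an alternating-time temporal logic with knowledge,
imperfect information, perfect recall and communicating coalitions.
arXiv:1006.1414, 2010.

\bibitem{DT} C.~Dima and F.~L.~\c{T}iplea.
Model-checking ATL under imperfect information and perfect recall
semantics is undecidable. arXiv:1102.4225, 2011.

\bibitem{FRS} L.~Fortnow, J.~Rompel, and M.~Sipser.
On the power of multi-prover interactive protocols.
\emph{Theoretical Computer Science}, 134, 1994.

\bibitem{He} Y.~He, M.~Mittelmann, A.~Murano, and M.~Thielscher.
The complexity of verifying strategic abilities in succinct multiagent
systems. arXiv:2610.18249, 2026.

\bibitem{Janin} D.~Janin.
On the (high) undecidability of distributed synthesis problems.
In \emph{SOFSEM}, 2007.

\bibitem{MS} R.~van der Meyden and N.~V.~Shilov.
Model checking knowledge and time in systems with perfect recall.
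In \emph{FSTTCS}, 1999.

\bibitem{PR} G.~L.~Peterson and J.~H.~Reif.
Multiple-person alternation. In \emph{FOCS}, 1979.

\bibitem{Rogers} H.~Rogers, Jr.
\emph{Theory of Recursive Functions and Effective Computability}.
McGraw-Hill, 1967.

\end{thebibliography}

\end{document}
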